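\documentclass[journal, a4paper, twoside]{IEEEtran}
\usepackage[margin=0.73in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Demand Private Coded Caching with Buffers of up to One File: The Optimal Rate Within One Third of a File for $K\geq 2N-2$ Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
In demand private coded caching with $N$ files and $K\geq N$ users, the optimal rate for small caches is known on an interval of cache sizes $M$ that shrinks like $1/K$. We determine it on the whole interval $0\leq M\leq 1$, up to an additive constant, whenever $K\geq 2N-2$: it lies between $\frac{N}{1+M}-\frac13$ and $\frac{N}{1+M}$. The upper bound comes from a known scheme. The lower bound is new and allows arbitrary, possibly nonlinear, placement and delivery. It is obtained by summing an array of conditional entropies along its rows and along its diagonals. Applied to demands with a uniform profile, the argument gives the same bounds for coded caching without privacy when $K\geq LN$ and $M\leq 1-\frac2L$ for an integer $L\geq 2$. In that range, privacy therefore costs at most one third of a file in rate. In contrast, if $K\to\infty$ and $N/K$ tends to a constant larger than one, we show that at $M=N/K$ every private scheme loses a constant factor against the non-private optimum.
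\end{abstract}

\section{Introduction}
\label{intro}

Coded caching, introduced by Maddah-Ali and Niesen \cite{MAN}, uses the storage of the users to turn their separate requests into multicast transmissions. The optimal rate is known when the caches hold uncoded pieces of the files \cite{YMA1}. For unrestricted schemes it has been determined within a factor of about two \cite{YMA2}. Coding across files is particularly useful when the caches are small and the users outnumber the files \cite{CFL,GV}, so a converse for this regime has to account for coded placement.

Demand privacy asks in addition that no user learn anything about the requests of the others \cite{WC,Kam,GRK,YT}. Namboodiri and Rajan \cite{NR} studied this problem for small buffers. They observed that a private scheme for $K$ users follows from a non-private scheme for $KN$ users that serves only the demands with a uniform profile. In this way they attained the cut-set bound $N(1-M)$ for $M\leq\frac{1}{K(N-1)+1}$. Lu \textit{et al.} \cite{Lu} extended the range to $M\leq\frac1{K+1}$ for $K\geq N$, under a weaker notion of privacy, and found one more segment when $K\leq 2N-2$. For large caches, Xu \textit{et al.} \cite{Xu} determined the last two segments of the trade-off for $N,K\geq3$.

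These small-buffer results concern caches of size $O(1/K)$, which lower the rate by a bounded number of files. When each cache holds a fixed fraction of a file, the rate falls by an amount proportional to $N$. To our knowledge, the constant of proportionality has not been determined for large systems with $K\geq N$, with or without privacy. At $M=1$, for instance, the bound of \cite[Theorem 2]{YMA2} is about $0.414N$, while the scheme of \cite{Lu} has a rate of about $0.5N$.

In this paper we show that the optimal private rate is $\frac{N}{1+M}$, up to one third of a file, for all $M\in[0,1]$ and $K\geq 2N-2$. The same holds without privacy for $K\geq LN$ and $M\leq1-\frac2L$, where $L\geq2$ is an integer. We also prove that privacy costs a constant factor at $M=N/K$ in large systems in which $N/K$ is a constant greater than one. None of these results restricts the placement or the delivery.

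\section{Preliminaries}
\label{prelim}

Write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. A server stores $N\geq2$ independent files $\mathbf W=(W_1,\dots,W_N)$, each uniform on $F$ bits, and serves $K\geq 2$ users over an error-free broadcast link. It has private randomness $P$, independent of the files and of any size. In the placement phase, user $i$ receives a function $Z_i$ of $(\mathbf W,P)$ with at most $MF$ bits. In the delivery phase, the users request the files indexed by $\mathbf d=(d_1,\dots,d_K)$, which is uniform on $[N]^K$ and independent of $(\mathbf W,P)$. The server then sends a function $X$ of $(\mathbf W,P,\mathbf d)$ with at most $RF$ bits. We write $X^d$ for the transmission under a fixed demand vector $d$. For a set $A$, the tuples $(W_n)_{n\in A}$ and $(Z_i)_{i\in A}$ are denoted by $W_A$ and $Z_A$. All entropies are divided by $F$, so that $H(W_n)=1$.

Every user must recover its file:
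\begin{equation}
H(W_{d_i}\mid Z_i,d_i,X)=0,\qquad i\in[K]. \label{dec}
\end{equation}
Let $\mathbf d_{\tilde i}$ be the demands of the users other than $i$. The privacy condition of \cite{NR} is
\begin{equation}
I(\mathbf d_{\tilde i}\,;d_i,Z_i,X\mid\mathbf W)=0,\qquad i\in[K]. \label{strong}
\end{equation}
Since $\mathbf d$ and $\mathbf W$ are independent, it implies the weaker condition used in \cite{GRK,Lu,Xu},
\begin{equation}
I(\mathbf d_{\tilde i}\,;d_i,Z_i,X)=0,\qquad i\in[K]. \label{weak}
\end{equation}

A pair $(M,R)$ is achievable if for every $\epsilon>0$ there is a scheme, for some $F$, with memory $M+\epsilon$ and rate $R+\epsilon$. Let $R^{p*}_{K,N}(M)$, $R^{w*}_{K,N}(M)$ and $R^*_{K,N}(M)$ be the least achievable rates under \eqref{strong}, under \eqref{weak}, and without privacy, respectively. Then
\begin{equation}
R^*_{K,N}(M)\leq R^{w*}_{K,N}(M)\leq R^{p*}_{K,N}(M). \label{order}
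\end{equation}
We prove the upper bound under \eqref{strong} and the private lower bounds under \eqref{weak}, so the results hold for both notions.

\begin{defn}[\textbf{Uniform Demand Profile} \cite{NR}]
A demand vector of $LN$ users has a uniform profile if each file appears in it exactly $L$ times. The least achievable rate of non-private schemes that have to serve only these vectors is denoted by $R^{u*}_{LN,N}(M)$.
\end{defn}

Removing users or demand vectors cannot increase the rate. Hence
\begin{equation}
R^{u*}_{LN,N}(M)\leq R^*_{K,N}(M)\quad\text{for }K\geq LN. \label{uniorder}
\end{equation}
If a scheme serves a demand vector that contains every file, then one transmission and $N$ caches determine the library. This gives the cut-set bound
\begin{equation}
R\geq N(1-M). \label{cutset}
\end{equation}

The two results closest to this work are the following.

\begin{thm}[Lemma 1 and Theorem 4 in \cite{NR}]
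\label{thmNR}
For $0\leq M\leq\frac1{K(N-1)+1}$,
\[R^{u*}_{KN,N}(M)=R^{p*}_{K,N}(M)=N(1-M).\]
\end{thm}

\begin{thm}[From Theorems 1 and 3 in \cite{Lu}]
\label{thmLu}
Let $J=K(N-1)+1$. The pairs
\[(M,R)=\left(\frac{\binom{J}{r+1}-\binom{J-N}{r+1}}{\binom Jr},\ \frac{Nr}{J}\right),\quad 0\leq r\leq J,\]
are achievable under \eqref{strong}. If $K>2N-2$, every pair achievable under \eqref{weak} satisfies
\[\binom{K+1}2M+\binom{K+2}2\frac RN\geq\frac{K(K+3)}2.\]
\end{thm}

\begin{rem}
On $[0,1]$, the lower bound in Theorem \ref{thmLu} exceeds \eqref{cutset} by less than one file. The bound proved below exceeds \eqref{cutset} by about $\frac{NM^2}{1+M}$ files.
\end{rem}

Our contributions are the following.
\begin{itemize}
\item We derive a two-parameter family of lower bounds, for private schemes and for non-private schemes under the uniform profile (Theorem \ref{family}).
\item For $M\leq1$ and $K\geq\min\{2N-2,\lfloor\frac{2N}{1+M}\rfloor\}$, we determine the optimal private rate within $\frac13$ (Theorem \ref{main}).
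\item For $K\geq LN$ and $M\leq1-\frac2L$, we determine the optimal non-private rate within $\frac13$ (Theorem \ref{nonprivate}).
\item For $K\to\infty$ with $N/K\to\nu\in(1,\infty)$, we show that privacy costs a constant factor at $M=N/K$ (Theorem \ref{price}).
\end{itemize}

Section \ref{results} contains the statements and proofs, and Section \ref{examples} works through two cases.

\section{Main Results}
\label{results}

We begin with the upper bound. It follows from Theorem \ref{thmLu} and is not new. To keep the paper self-contained, we give a simplified form of the scheme of \cite{Lu}, in which the caches and the transmissions of \cite{MAN} exchange their roles.

\begin{lem}
\label{scheme}
For all $K$, $N$ and $0\leq M\leq1$,
\[R^{p*}_{K,N}(M)\leq\frac N{1+M}.\]
\end{lem}

\begin{proof}
Let $\mathcal U=[K]\times\mathbb Z_N$ and $T=KN$, and fix an integer $t$ with $0\leq t\leq T$.

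\textit{Placement phase.} Split $W_n$ into equal subfiles $W_{n,A}$, indexed by the $t$-subsets $A$ of $\mathcal U$. Draw independent uniform keys $S_1,\dots,S_K\in\mathbb Z_N$ and set $a_{i,n}=(i,n+S_i)\in\mathcal U$. User $i$ stores $S_i$ and, for every $(t+1)$-subset $B$ of $\mathcal U$,
\[Z_{i,B}=\bigoplus_{n:\,a_{i,n}\in B}W_{n,B\setminus\{a_{i,n}\}}.\]

\textit{Delivery phase.} Let $D=\{a_{i,d_i}:i\in[K]\}$ and $a^*=a_{1,d_1}$. For every $n$ and every $(t-1)$-subset $C$ of $\mathcal U$, put
\[Y_{n,C}=\bigoplus_{a\in D\setminus C}W_{n,C\cup\{a\}}.\]
The server sends $D$ and all $Y_{n,C}$ with $a^*\notin C$.

\textit{Decodability.} For a $(t-2)$-subset $C'$ we have $\bigoplus_{a\in D\setminus C'}Y_{n,C'\cup\{a\}}=0$, because each subfile occurs twice. So the users can also compute the $Y_{n,C}$ with $a^*\in C$. For a $t$-subset $A$, user $i$ forms
\[\bigoplus_{a\in D\setminus A}Z_{i,A\cup\{a\}}\ \oplus\bigoplus_{n:\,a_{i,n}\in A}Y_{n,A\setminus\{a_{i,n}\}}.\]
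The subfiles $W_{n,(A\cup\{a\})\setminus\{a_{i,n}\}}$ with $a\in D\setminus A$ and $a_{i,n}\in A$ occur in both sums and cancel. Since $a_{i,n}\in D$ only for $n=d_i$, the one remaining term is $W_{d_i,A}$. It comes from the first sum if $a_{i,d_i}\notin A$, and from the second otherwise.

\textit{Privacy.} Given $\mathbf W$, everything that user $i$ sees is a function of $d_i$, $S_i$ and the sums $d_j+S_j$ for $j\neq i$. These are jointly independent of $\mathbf d_{\tilde i}$, so \eqref{strong} holds.

\textit{Rate calculation.} The sizes of $S_i$ and $D$ do not depend on $F$. The scheme therefore achieves memory $\frac{T+1}{t+1}-1$ and rate $\frac{Nt}T$. Put $\tau=\frac T{1+M}$ and $t=\lceil\tau\rceil-1$. Share memory between the schemes for $t$ and $t+1$, with weights $t+1-\tau$ and $\tau-t$ and with independent keys. The rate is $\frac{N\tau}{T}=\frac N{1+M}$. Since $\tau(2t+2-\tau)\leq(t+1)^2$ and $t+1\leq T$, the memory is
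\begin{align*}
\frac{(T+1)(2t+2-\tau)}{(t+1)(t+2)}-1&\leq\frac{(T+1)(t+1)}{\tau(t+2)}-1\\
&\leq\frac T\tau-1=M.\qedhere
\end{align*}
\end{proof}

We turn to the converse. Fix $k\in[K]$ and $u\in[N-1]$, and let $c=N-u$. We use $k+u$ demand vectors, in which a block of distinct requests slides across the first $k$ users.
\begin{itemize}
\item For $0\leq j\leq k$, let $X_j$ be the transmission for a vector in which users $1,\dots,j$ request files in $[c]$, and user $j+l$ requests file $c+l$ for $1\leq l\leq\min\{k-j,u\}$.
\item For $1\leq b\leq u-1$, let $X_{-b}$ be the transmission for a vector in which user $l$ requests file $c+b+l$ for $1\leq l\leq\min\{k,u-b\}$.
\end{itemize}
The users not mentioned are called free, and their demands will be chosen later. All these transmissions are functions of the same $(\mathbf W,P)$.

\begin{lem}
\label{array}
Every scheme that serves these demand vectors satisfies
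\begin{multline}
ku\leq\sum_{j=0}^kH(X_j,Z_{[j]}\mid W_{[c]},P)\\
+\sum_{b=1}^{u-1}H(X_{-b}\mid W_{[c+b]},P). \label{arrayineq}
\end{multline}
\end{lem}

\begin{proof}
All entropies in this proof are conditioned on $P$, which we omit from the notation. Consider the $k\times u$ array
\[q(i,n)=H(W_n\mid Z_{[i]},W_{[n-1]}),\quad i\in[k],\ c<n\leq N,\]
and let $Q$ be the sum of its entries.

\textit{Rows.} The caches are functions of the files, so the chain rule gives
\[\sum_{n>c}q(i,n)=H(\mathbf W\mid Z_{[i]},W_{[c]})=u-H(Z_{[i]}\mid W_{[c]}).\]
Therefore
\begin{equation}
Q=ku-\sum_{j=1}^kH(Z_{[j]}\mid W_{[c]}). \label{rows}
\end{equation}

\textit{Diagonals.} If $d_i=n$, then $W_n$ is a function of $(Z_i,X^d)$, and so
\begin{align}
&H(X^d\mid Z_{[i-1]},W_{[n-1]})\nonumber\\
&\qquad\geq H(X^d,W_n\mid Z_{[i]},W_{[n-1]})\nonumber\\
&\qquad=q(i,n)+H(X^d\mid Z_{[i]},W_{[n]}). \label{step}
\end{align}
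Apply \eqref{step} repeatedly along the block of distinct requests of each demand vector. With $l$ in the ranges specified above, this gives
\begin{align*}
\sum_lq(j+l,c+l)&\leq H(X_j\mid Z_{[j]},W_{[c]}),\\
\sum_lq(l,c+b+l)&\leq H(X_{-b}\mid W_{[c+b]}).
\end{align*}
For $j=k$ the sum is empty. Every entry of the array occurs in exactly one of these sums, so
\begin{equation}
Q\leq\sum_{j=0}^kH(X_j\mid Z_{[j]},W_{[c]})+\sum_{b=1}^{u-1}H(X_{-b}\mid W_{[c+b]}). \label{diagonals}
\end{equation}
Substitute \eqref{rows} in \eqref{diagonals}, and combine $H(Z_{[j]}\mid W_{[c]})$ with $H(X_j\mid Z_{[j]},W_{[c]})$ by the chain rule. The result is \eqref{arrayineq}.
\end{proof}

The terms of \eqref{arrayineq} are controlled by the information that a transmission carries about a single file. This quantity enters the first two bounds below with opposite signs. The third statement is the only consequence of privacy that we use. It follows from the equality of distributions in \cite[Lemma 4]{GRK}.

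\begin{lem}
\label{single}
Consider a scheme with memory $M$ and rate $R$, and a demand vector $d$ that it serves.
\begin{enumerate}
\item[(a)] For every $A\subseteq[N]$,
\[H(X^d\mid W_A)\leq R-\sum_{n\in A}I(X^d;W_n).\]
\item[(b)] For every user $i$,
\[H(Z_i\mid X^d,W_{d_i})\leq M-1+I(X^d;W_{d_i}).\]
\item[(c)] If the scheme satisfies \eqref{weak}, there are numbers $s_1,\dots,s_N$, not depending on $d$, such that $I(X^d;W_n)=s_n$ whenever file $n$ is requested in $d$.
\end{enumerate}
\end{lem}

\begin{proof}
Since the files are independent, $I(X^d;W_A)\geq\sum_{n\in A}I(X^d;W_n)$. This proves (a). Part (b) follows from
\begin{align*}
M&\geq H(Z_i\mid X^d)=H(Z_i,W_{d_i}\mid X^d)\\
&=1-I(X^d;W_{d_i})+H(Z_i\mid X^d,W_{d_i}).
\end{align*}
For (c), suppose that $d_i=n$, and let $d'=(n,\dots,n)$. By \eqref{weak}, the pairs $(Z_i,X^d)$ and $(Z_i,X^{d'})$ have the same distribution. By \eqref{dec}, $W_n$ is the same function of either pair. Hence $I(X^d;W_n)=I(X^{d'};W_n)$, which depends only on $n$.
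\end{proof}

\begin{thm}
\label{family}
Let $k,u$ be integers with $1\leq u\leq N-1$ and $k+u\geq2N-1$. The inequality
\begin{equation}
\binom{k+u+1}2\left(1-\frac RN\right)\leq\binom{u+1}2+\binom{k+1}2M \label{line}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $R=R^{w*}_{K,N}(M)$ and $k\leq K$;
\item[(ii)] $R=R^{u*}_{LN,N}(M)$ and $k\leq L(N-u)$.
\end{enumerate}
\end{thm}

\begin{proof}
It is enough to prove \eqref{line} for a scheme with memory $M$ and rate $R$. Lemmas \ref{array} and \ref{single} remain valid for this scheme after any relabeling of the users and the files. We average over all relabelings and write $\overline H$ for an averaged entropy. We claim that, for a suitable choice of the demand vectors, there is a number $s\leq R/N$ such that
\begin{align}
\overline H(X_j,Z_{[j]}\mid W_{[c]},P)&\leq R-cs+j(M-1+s), \label{pos}\\
\overline H(X_{-b}\mid W_{[c+b]},P)&\leq R-(c+b)s. \label{neg}
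\end{align}
Under $X_j$ the first $j$ users request files in $[c]$. Thus
\begin{multline*}
H(X_j,Z_{[j]}\mid W_{[c]},P)\\
\leq H(X_j\mid W_{[c]})+\sum_{i=1}^jH(Z_i\mid X_j,W_{d_i}).
\end{multline*}
By Lemma \ref{single}(a) and (b), inequalities \eqref{pos} and \eqref{neg} hold once the quantities $I(X_j;W_n)$ for $n\leq c$ and $I(X_{-b};W_n)$ for $n\leq c+b$ all have the same average $s$.

\textit{Case (i).} Here $K\geq k\geq N$. Let $s=\frac1N\sum_ns_n$. By Lemma \ref{single}(c), it suffices that every file in $[c]$ be requested under $X_j$, and every file in $[c+b]$ under $X_{-b}$. If $j\geq c$, we let the first $j$ users cover $[c]$. If $j<c$, we let them request files $1,\dots,j$. At least $K-j-u\geq c-j$ users are then free, and they cover the rest of $[c]$. Under $X_{-b}$, at least $K-(u-b)\geq c+b$ users are free, and they cover $[c+b]$. Finally, Lemma \ref{single}(a) with $A=[N]$, applied to a vector that contains every file, gives $Ns\leq R$.

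\textit{Case (ii).} Since $k\leq Lc$, the first $j\leq k$ users can request files in $[c]$ with no file requested more than $L$ times. The free users then complete each of our vectors to one with a uniform profile. All such vectors are permutations of one another. Hence each of the quantities above averages to the mean $s$ of $I(X^d;W_n)$ over all $n$ and all $d$ with a uniform profile. Lemma \ref{single}(a) again gives $Ns\leq R$. This proves the claim.

Now substitute \eqref{pos} and \eqref{neg} in the average of \eqref{arrayineq}. We get
\[ku\leq(k+u)R+\binom{k+1}2(M-1)+\gamma s,\]
where
\begin{align*}
\gamma&=\binom{k+1}2-(k+u)c-\binom u2\\
&=\tfrac12(k+u)(k+u+1-2N)\geq0.
\end{align*}
We may therefore replace $s$ by $R/N$, which yields
\[ku+\binom{k+1}2\leq\binom{k+u+1}2\frac RN+\binom{k+1}2M.\]
The left side equals $\binom{k+u+1}2-\binom{u+1}2$, and \eqref{line} follows.
\end{proof}

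\begin{rem}
The step \eqref{step} is the one behind \cite[Lemma 2]{YMA2}. Demand vectors with a sliding block are used, for large caches, in the proof of \cite[Theorem 4]{YMA2}. For $u=1$ and $k=K$, case (i) is the lower bound of Theorem \ref{thmLu}. For $N=K=2$ it is the bound $3M+3R\geq5$ of \cite{GRK}, whose non-private counterpart is due to Tian \cite{Tian}. In these cases the array has a single column. The gain of order $N$ comes from arrays with a number of columns proportional to $N$.
\end{rem}

\begin{rem}
Take $u=1$ and $k=L(N-1)$ in case (ii), with $L\geq2$. Then $R=N(1-M)$ forces $M\leq\frac1{L(N-1)+1}$. So the range in Theorem \ref{thmNR} is the largest on which a scheme for the uniform profile can meet the cut-set bound.
\end{rem}

\begin{thm}
\label{main}
Let $0\leq M\leq1$ and $K\geq\min\{2N-2,\lfloor\frac{2N}{1+M}\rfloor\}$. Then
\begin{equation}
f(M)\leq R^{w*}_{K,N}(M)\leq R^{p*}_{K,N}(M)\leq\frac N{1+M}, \label{mainineq}
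\end{equation}
where
\[f(M)=\frac N{1+M}-\frac N{2N-1}\cdot\frac M{1+M}\geq\frac N{1+M}-\frac13.\]
In particular, for $K\geq2N-2$ this holds on all of $[0,1]$.
\end{thm}

\begin{proof}
The upper bounds are \eqref{order} and Lemma \ref{scheme}. The estimate of $f$ follows from $\frac N{2N-1}\leq\frac23$ and $\frac M{1+M}\leq\frac12$.

The hypothesis implies $K\geq N$, so \eqref{cutset} settles $M=0$. For $M>0$, choose
\begin{equation}
k=\left\lfloor\frac{2N}{1+M}\right\rfloor,\qquad u=2N-1-k. \label{choice}
\end{equation}
Then $0\leq u\leq N-1$ and $u<\frac{2NM}{1+M}\leq u+1$. In terms of $M_v=\frac v{2N-v}$, the latter says that $M_u<M\leq M_{u+1}$.

The rate $R=R^{w*}_{K,N}(M)$ satisfies
\begin{equation}
R\geq N-\frac{\binom{u+1}2+\binom{2N-u}2M}{2N-1}. \label{chord}
\end{equation}
Indeed, for $u=0$ this is \eqref{cutset}. For $u\geq1$ we have $k\leq2N-2$ and hence $k\leq K$, so \eqref{chord} is Theorem \ref{family}(i).

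For $v\in\{u,u+1\}$, the right side of \eqref{chord} takes the value $N-\frac{vN}{2N-1}$ at $M_v$. The function
\[f(M)=\frac N{2N-1}\left(\frac{2N}{1+M}-1\right)\]
takes the same value there. Since $f$ is convex, it lies below this chord on $[M_u,M_{u+1}]$. Thus $R\geq f(M)$.
\end{proof}

The uniform profile carries this result over to the problem without privacy.

\begin{thm}
\label{nonprivate}
Let $L\geq2$ be an integer, $K\geq LN$ and $0\leq M\leq1-\frac2L$. Then
\[f(M)\leq R^{u*}_{LN,N}(M)\leq R^*_{K,N}(M)\leq\frac N{1+M},\]
and $R^{p*}_{K,N}(M)-R^*_{K,N}(M)\leq\frac13$. If $L\geq N$, these statements hold for all $0\leq M\leq1$.
\end{thm}

\begin{proof}
By \eqref{order}, \eqref{uniorder} and Lemma \ref{scheme}, only the first inequality needs a proof. We repeat the proof of Theorem \ref{main} with case (ii) of Theorem \ref{family} in place of case (i). For the choice \eqref{choice} we have $N-u=k-N+1$, so the condition $k\leq L(N-u)$ becomes
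\[k\geq\frac{L(N-1)}{L-1}.\]
If $M\leq1-\frac2L$, then $\frac{2N}{1+M}\geq\frac{LN}{L-1}$, and so $k\geq\frac{LN}{L-1}-1\geq\frac{L(N-1)}{L-1}$. If $L\geq N$ and $M\leq1$, then $k\geq N\geq\frac{L(N-1)}{L-1}$.
\end{proof}

When the files outnumber the users, privacy can be much more costly. Under \eqref{strong} this is already visible at $M=0$, where the rate is $N$ rather than $K$ \cite{YT}. Under \eqref{weak} there is no loss at $M=0$ \cite{GRK}. The next theorem shows that even \eqref{weak} forces the loss of a constant factor at a positive cache size.

\begin{thm}
\label{price}
Let $K\to\infty$ with $N/K\to\nu\in(1,\infty)$. Then
\[\liminf\frac{R^{w*}_{K,N}(N/K)}{R^*_{K,N}(N/K)}\geq1+\frac{(\nu-1)^2}{4(\nu+1)(\nu^2+\nu-1)}.\]
\end{thm}

\begin{proof}
Let $N>K$, and consider a scheme that satisfies \eqref{weak}. Choose integers $m$ and $g$, and put $k=K-m$, so that
\begin{equation}
1\leq m\leq g\leq k,\qquad gK\leq mN. \label{mg}
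\end{equation}
We apply Lemma \ref{array} with this $k$ and with $c=1$, $u=N-1$. As before, we average over all relabelings and set $s=\frac1N\sum_ns_n\geq0$.

Under each $X_j$, let a free user request file $1$. Then \eqref{pos} holds with $c=1$.

For $X_{-b}$, write $n=b+1$ and $i=N-n$, so that $1\leq i\leq N-2$. If $i\leq g$, we use
\[H(X_{-b}\mid W_{[n]},P)\leq i,\]
which holds because only $i$ files remain unknown. If $i>g$, we let the $m+(k-i)^+$ free users request as many different files in $[n]$ as they can, where $x^+=\max\{x,0\}$. That number is $\min\{n,m\}+(k-i)^+$, because $m+k-i\leq n$. Lemma \ref{single} then gives
\[\overline H(X_{-b}\mid W_{[n]},P)\leq R-\big(\min\{n,m\}+(k-i)^+\big)s.\]
Over $g<i\leq N-2$, the terms $(k-i)^+$ add up to $\binom{k-g}2$. The terms $\min\{n,m\}$ add up to at least $m(N-g-2)-\binom{m-1}2$.

When these bounds are substituted in \eqref{arrayineq}, the total coefficient of $s$ is therefore at most
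\begin{multline*}
\binom{k+1}2-(k+1)-\binom{k-g}2\\
-m(N-g-2)+\binom{m-1}2\\
=gK-mN-\binom{g+1}2+\binom{m+1}2.
\end{multline*}
By \eqref{mg} this is not positive, so the term in $s$ can be dropped. We obtain
\begin{multline}
(N+k-g-1)R\geq k(N-1)\\
-\binom{k+1}2(M-1)-\binom{g+1}2. \label{manyfiles}
\end{multline}

Now let $\alpha=\frac{\nu-1}{2(\nu^2+\nu-1)}$, $m=\lfloor\alpha K\rfloor$ and $g=\lfloor mN/K\rfloor$. Since $0<\alpha(\nu+1)<\frac12$, condition \eqref{mg} holds for large $K$. Put $M=N/K$ in \eqref{manyfiles}, subtract $(N+k-g-1)\frac K2$ from both sides, and divide by $K^2$. The right side tends to
\[\frac{(\nu-1)\alpha}2-\frac{(\nu^2+\nu-1)\alpha^2}2=\frac{(\nu-1)^2}{8(\nu^2+\nu-1)}.\]
Because $0<N+k-g-1\leq N+K$, it follows that
\[\liminf\frac{R^{w*}_{K,N}(N/K)}K\geq\frac12+\frac{(\nu-1)^2}{8(\nu+1)(\nu^2+\nu-1)}.\]
The scheme of \cite{MAN} gives $R^*_{K,N}(N/K)\leq\frac{K-1}2$, and the theorem follows.
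\end{proof}

\begin{rem}
For $\nu=4$ the factor in Theorem \ref{price} is $1+\frac9{380}$. We do not claim that this constant is the best possible. The proof shows that, for every $\nu>1$, no private scheme asymptotically matches the rate $\frac{K-1}2$ of \cite{MAN}. For $N=K$, on the other hand, Lemma \ref{scheme} matches that rate within $\frac12$.
\end{rem}

\subsection{Performance Comparison}

Table \ref{tabcomp} lists the limits of $R/N$ as $N\to\infty$ with $K\geq2N-2$ and $M$ fixed.

\begin{table}[!ht]
\centering
\caption{Limits of $R/N$ for private schemes with $K\geq2N-2$.}
\label{tabcomp}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|c|c|c|}
\hline
 & $0<M\leq1$ & $M=\frac12$ & $M=1$\\ \hline
Lower bound \eqref{cutset} & $1-M$ & $0.500$ & $0$\\ \hline
Lower bound \cite{YMA2} & $\sqrt{1+M^2}-M$ & $0.618$ & $0.414$\\ \hline
Optimum (Theorem \ref{main}) & $1/(1+M)$ & $0.667$ & $0.500$\\ \hline
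Scheme of \cite{Kam} & $(1-e^{-M})/M$ & $0.787$ & $0.632$\\ \hline
\end{tabular}
\end{table}

\begin{itemize}
\item The lower bound in Theorem \ref{thmLu} has the same limit as the cut-set bound. The second row is the limit of \cite[Theorem 2]{YMA2}, evaluated from the corner points in \cite[Remark 6]{YMA2}. Both are strictly below the optimum for every $M\in(0,1]$.
\item The scheme of \cite{Lu} is linear and is also private against colluding users. In the range of Theorem \ref{main}, the rate can therefore fall by at most $\frac13$ if one allows nonlinear codes, gives up protection against collusion, and replaces \eqref{strong} by \eqref{weak}.
\item The last row is also the limit of the optimal non-private rate with uncoded placement \cite{YMA1} when $K/N\to\infty$. By Theorem \ref{nonprivate}, as $N\to\infty$ and $K/N\to\infty$ with $0<M<1$ fixed, the loss from uncoded placement tends to exactly the factor $(1+M)(1-e^{-M})/M$.
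\end{itemize}

\section{Examples}
\label{examples}

\subsection{Example 1 ($N=K=3$)}

Call the files $A,B,C$, and take $k=3$, $u=2$ and $c=1$. The array has the six entries $q(i,B)=H(B\mid Z_{[i]},A)$ and $q(i,C)=H(C\mid Z_{[i]},A,B)$ for $i=1,2,3$. Table \ref{tabex} shows the five demand vectors, the entries that each one covers, and the averaged bound on its term in \eqref{arrayineq}.

\begin{table}[!ht]
\centering
\caption{The terms of \eqref{arrayineq} for $N=K=3$.}
\label{tabex}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|c|c|c|}
\hline
 & Demand & Diagonal & Bound\\ \hline
$X_{-1}$ & $[C,A,B]$ & $q(1,C)$ & $R-2s$\\ \hline
$X_0$ & $[B,C,A]$ & $q(1,B),\,q(2,C)$ & $R-s$\\ \hline
$X_1$ & $[A,B,C]$ & $q(2,B),\,q(3,C)$ & $R+(M-1)$\\ \hline
$X_2$ & $[A,A,B]$ & $q(3,B)$ & $R+2(M-1)+s$\\ \hline
$X_3$ & $[A,A,A]$ & none & $R+3(M-1)+2s$\\ \hline
\end{tabular}
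\end{table}

The vectors have three different profiles, and privacy is what allows the same $s$ to be used for all of them. The terms in $s$ cancel, leaving $6\leq5R+6(M-1)$. That is,
\[6M+5R\geq12.\]
At $M=\frac35$ this gives $R\geq1.68$, while Theorem \ref{thmLu} with $r=4$ achieves $\frac{12}7\approx1.714$. At $M=1$ it gives $R\geq\frac65$, whereas rate $1$ is achievable without privacy \cite{MAN}.

\subsection{Example 2 ($N=100$, $K=400$)}

Let $M=\frac12$. The choice \eqref{choice} is $k=133$ and $u=66$, so $c=34$. With $L=4$ we have $k\leq Lc=136$, so case (ii) of Theorem \ref{family} applies. It reads
\[199(100-R)\leq2211+8911M.\]
Together with Lemma \ref{scheme}, this gives
\[66.5\leq R^*_{400,100}(\tfrac12)\leq R^{p*}_{400,100}(\tfrac12)\leq66.67.\]
The cut-set bound at this point is $50$. For the same system, Theorem \ref{thmNR} applies only up to $M=\frac1{39601}$, and the exact result of \cite{Lu} only up to $M=\frac1{401}$.

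\section{Future Work}

We determined the optimal demand private rate within one third of a file for $M\leq1$ and $K\geq2N-2$, and the optimal non-private rate to the same accuracy for $K\geq LN$ and $M\leq1-\frac2L$. The remaining additive gap is open. So is the leading term for fixed $M>1$, and for $N\leq K<\frac{2N}{1+M}$. In both cases an array of the required shape has $k+u<2N-1$, the coefficient $\gamma$ becomes negative, and the present argument no longer matches the scheme. It would also be of interest to find the exact factor that privacy costs when $N/K$ is a constant larger than one.

\end{document}
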